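\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bp}{{\bm{p}}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\bt}{{\bm{t}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bB}{{\bm{B}}}
\newcommand{\bbeta}{{\bm{\beta}}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
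\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\conv}{conv}
\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Floor-ReLU Network with Optimal Error Being Exponential in the Number of ReLUs and Polynomial in the Number of Floors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that combine Floor ($\fl{x}$) and ReLU ($\max\{0,x\}$) neurons are known to approximate H\"older functions without the curse of dimensionality. We determine how much each activation contributes. With $F\ge d+1$ Floor neurons, $R\ge 0$ ReLU neurons, arbitrary connections and arbitrary real weights, the optimal uniform error for H\"older functions on $[0,1]^d$ of order $\alpha\in(0,1]$ and constant $\lambda$ is $\lambda d^{\alpha/2}(2^RF^2\ln F)^{-\alpha/d}$, up to absolute constant factors. For a general modulus of continuity $\omega$, it is $\omega\big(\sqrt d\,(2^RF^2\ln F)^{-1/d}\big)$. The same formula with $F=NL$ holds for layered networks of width $N\ge\max\{d,15\}$ and depth $L\ge22$ that contain at most $R\le L/2$ ReLU neurons. In particular, networks built from Floor alone have infinite VC-dimension but converge only at the rate $(N^2L^2\ln(NL))^{-\alpha/d}$, and they suffer from the curse of dimensionality. The lower bound is proved by lifting a network to a family of disjoint convex sets and counting lattice points in them.
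\end{abstract}

\section{Introduction}\label{sec:intro}

The approximation power of a deep network depends strongly on its activation functions. A striking example is due to \citet{SYZ21}, who let each neuron apply either Floor or ReLU. For a H\"older function on $[0,1]^d$ of order $\alpha$ and constant $\lambda$, their networks of width $\max\{d,5N+13\}$ and depth $64dL+3$ have uniform error at most $3\lambda d^{\alpha/2}N^{-\alpha\sqrt L}$. In contrast, the best rate of ReLU networks of width $N$ and depth $L$ is $(NL)^{-2\alpha/d}$ up to a logarithm \citep{SYZ20,SYZ22}.

This comparison suggests that the gain comes from Floor, which can discard any number of binary digits in one step. In the construction of \citet{SYZ21}, ReLU has the modest task of choosing one of several blocks of digits. This leads to two questions. Would Floor alone give the same kind of rate? If not, how many ReLU neurons are needed, and how far can additional Floor neurons make up for missing ones?

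We answer both questions by counting the two kinds of neurons separately. Write $\sigma(x)=\max\{0,x\}$. A \emph{Floor-ReLU network} with input $\bx\in\R^d$ computes
\[
h_k=\varrho_k\big(a_k(\bx,h_1,\dots,h_{k-1})\big)\quad(k=1,\dots,U),\qquad
\phi(\bx)=a_{U+1}(\bx,h_1,\dots,h_U),
\]
where each $a_k$ is a real affine function and each $\varrho_k$ is $\fl{\cdot}$ or $\sigma$. Let $\calN(F,R)$ be the set of functions $\phi$ obtained with at most $F$ Floor neurons and at most $R$ ReLU neurons. We call a network \emph{layered} if each hidden layer, and the output, reads only the layer before it; this is the model of \citet{SYZ21}. Let $\calL(N,L,R)$ be the set of functions implemented by layered networks of width $N$ and depth $L$ with at most $R$ ReLU neurons. Thus $\calL(N,L,R)\subseteq\calN(NL,R)$.

A \emph{modulus} is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Let $\omega_f$ be the modulus of continuity of $f:[0,1]^d\to\R$ for the Euclidean distance, and let $\calH^\omega=\{f:\omega_f\le\omega\}$. For a set $\mathcal F$ of functions, put
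\[
\calE(\omega,\mathcal F)=\sup_{f\in\calH^\omega}\ \inf_{\phi\in\mathcal F}\ \sup_{\bx\in[0,1]^d}|f(\bx)-\phi(\bx)|.
\]
We write $A\asymp B$ if $cB\le A\le CB$ with \emph{absolute} constants $c,C>0$. In particular, these constants do not depend on $d$ or $\omega$.

\begin{theorem}\label{thm:main}
For every modulus $\omega$ and all integers $d\ge1$, $F\ge d+1$, and $R\ge0$,
\[
\calE\big(\omega,\calN(F,R)\big)\asymp\omega\Big(\sqrt d\,\big(2^RF^2\ln F\big)^{-1/d}\Big).
\]
\end{theorem}

Layered networks obey the same law when the number of ReLU neurons is at most half the depth.

\begin{theorem}\label{thm:layered}
For every modulus $\omega$ and all integers $d\ge1$, $N\ge\max\{d,15\}$, $L\ge22$, and $0\le R\le L/2$,
\[
\calE\big(\omega,\calL(N,L,R)\big)\asymp\omega\Big(\sqrt d\,\big(2^RN^2L^2\ln(NL)\big)^{-1/d}\Big).
\]
\end{theorem}

The choice $R=0$ and $\omega(r)=\lambda r^\alpha$ answers the first question in the negative.

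\begin{corollary}\label{cor:floor}
Let $N\ge\max\{d,15\}$ and $L\ge22$. On the H\"older functions of order $\alpha\in(0,1]$ and constant $\lambda$, the optimal uniform error of networks of width $N$ and depth $L$ that use only Floor is
\[
\asymp\lambda d^{\alpha/2}\big(N^2L^2\ln(NL)\big)^{-\alpha/d}.
\]
\end{corollary}

These results have three consequences. First, neither activation gives more than a polynomial rate by itself. Second, once $d+1$ Floor neurons are present, the exponential gain is governed by the number of ReLU neurons. Doubling $F$ is worth about as much as adding two ReLU neurons. Finally, the number of ReLU neurons needed to avoid the curse of dimensionality is determined with its leading constant. By the explicit bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper}, error $\varepsilon\sqrt d$ on all $1$-Lipschitz functions, with $0<\varepsilon<1$, requires
\[
R\ge d\log_2(1/\varepsilon)-11d-3\log_2F,
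\]
and it is attained with $F=d+1$ as soon as $R\ge d\log_2(1/\varepsilon)+4d$.

Section~\ref{sec:dis} comments on the scope of the results and on earlier work. Section~\ref{sec:approx} derives the theorems from a counting statement (Proposition~\ref{prop:count}) and a fitting statement (Proposition~\ref{prop:fit}). These are proved in Sections~\ref{sec:count} and~\ref{sec:fit}, and Section~\ref{sec:conclusion} concludes.

\section{Discussion}\label{sec:dis}

\subsection{Scope of the results in machine learning}

The approximation error that enters a learning problem is usually an average and not a supremum. Since Floor-ReLU networks are discontinuous, one might hope that the lower bound is caused by a few exceptional inputs. This is not the case.

\begin{corollary}\label{cor:Lp}
Theorems~\ref{thm:main} and~\ref{thm:layered} remain true when the error is measured in $L^p([0,1]^d)$ with $1\le p<\infty$, provided that the constant in the lower bound may depend on $d$.
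\end{corollary}

The lower bounds also cover several activations used in quantized networks. Ceiling and rounding are affine modifications of Floor. The Heaviside function equals $1+\fl{x/B}$ on $(-B,B)$, and all values in a network are bounded on the cube. Each of these neurons therefore counts as one Floor neuron. Likewise, a leaky ReLU or an absolute value counts as one ReLU neuron.

The upper bounds use exact arithmetic and rational weights whose size we do not control. They describe expressive power and make no claim about training or generalization.

\subsection{Rates in $F$ and $R$ versus rates in $N$ and $L$}

A network with $F$ neurons and all skip connections has about $F^2/2$ weights, whereas a narrow layered one has only $\calO(F)$. Theorem~\ref{thm:layered} shows that this difference does not affect the order of the error. For networks that use only Floor, width and depth matter only through their product.

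At a fixed, sufficiently large width, ReLU networks have the optimal rate $L^{-2\alpha/d}$ \citep{Y18}. By Corollary~\ref{cor:floor}, replacing every ReLU by Floor improves this by exactly the factor $(\ln L)^{-\alpha/d}$. Keeping one ReLU in half of the layers gives a further factor $2^{-\alpha L/(2d)}$.

The restriction on $R$ in Theorem~\ref{thm:layered} comes from our construction, which places the ReLU neurons in different layers. The lower bound holds for every $R$, but we do not claim that it is sharp for layered networks with many ReLU neurons per layer.

\subsection{Interpretation of the rate}

The signs of the ReLU inputs divide the domain into at most $2^R$ regions. On each region the network acts as a Floor network with $F$ neurons. Theorem~\ref{thm:main} says, in effect, that all regions can be programmed independently, and that an average region holds about $F^2\ln F$ bits of information about the target.

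The limit of $F^2\ln F$ bits cannot be read off from the VC-dimension. At $x=2^{j-1}$, the two-neuron network $\fl{2wx}-2\fl{wx}$ returns the $j$-th binary digit of $w\in[0,1)$, so its VC-dimension is infinite. A proof must therefore use the fact that the test points fill a grid rather densely. The main difficulty is that ReLU neurons destroy this property: a single region may be a very sparse subset of the grid. We handle this with a lattice point count whose total over all regions is unaffected by ReLU neurons (Lemma~\ref{lem:total}).

\subsection{Related literature}

\textbf{Fast convergence.} Besides \citet{SYZ21}, the closest work is that of \citet{YZ20}, who reach error $\exp(-c\sqrt W)$ with $W$ weights by combining ReLU with a periodic activation. \citet{ZSX26} construct networks whose error decays geometrically from layer to layer. If Floor is paired with an activation that is analytic and non-polynomial on an interval, then a fixed network is already universal \citep{Y21}. The neuron counts and weight sizes of fixed-size universal networks have recently been studied by \citet{CWW26}, \citet{FLWW26}, and \citet{LSYZ26}. Theorem~\ref{thm:main} gives the exact behavior when the partner of Floor is ReLU.

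\textbf{Lower bounds.} Lower bounds on rates usually rest on a finite VC-dimension, as for ReLU networks \citep{BHLM19,SYZ22} and Heaviside networks \citep{KCLS25}, or on a bound for the size or precision of the weights \citep{LSYZ26}. Neither is available here. In number theory, \citet{AK23} proved that finitely valued sequences built from polynomials and Floor have polynomial subword complexity. That result is close in spirit to Proposition~\ref{prop:count}, but it does not give the sharp dependence on the size of the expression, which is what we need. To our knowledge, no optimal rate has been published for networks with only Floor neurons, or with prescribed numbers of Floor and ReLU neurons.

\textbf{Borrowed techniques.} Counting sign patterns one stage at a time follows \citet{BMM98}, and counting lattice points in the parallelepiped of a simplex is standard in Ehrhart theory \citep{BR15}. Our construction uses the encoding by increments of \citet{Y18} and the padded ordering of cubes of \citet{SYZ20}. Lemma~\ref{lem:address} combines folding \citep{T16}, a lookup driven by products of scale factors \citep{YZ20}, and irrational winding \citep{Y21}. The quantity $F^2\ln F$ is also, up to a constant, the length of the truth tables that circuits of $F$ threshold gates can realize \citep{L73}.

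\section{Optimal approximation of continuous functions}\label{sec:approx}

After fixing notation, we reduce the main theorems to two bounds with explicit constants. We then prove these bounds, assuming Propositions~\ref{prop:count} and~\ref{prop:fit}.

\subsection{Notations}

\begin{itemize}
\item For $n\in\N^+=\{1,2,\dots\}$, let $[n]=\{0,1,\dots,n-1\}$. Bold letters are vectors or matrices.
\item The fractional part of $x$ is $\{x\}=x-\fl x$. The value $\one[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise. The convex hull of $Y$ is $\conv Y$.
\item A layered network has width $N$ and depth $L$ if it has at most $L$ hidden layers, each with at most $N$ neurons.
\item For $F\ge2$, let $\delta(F,R)=\sqrt d\,(2^RF^2\ln F)^{-1/d}$.
\item We often use $\omega(kr)\le k\,\omega(r)$ for $k\in\N^+$. This also holds for $\omega_f$, because the cube is convex.
\end{itemize}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:layered}}

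\begin{theorem}\label{thm:lower}
Let $F\ge d+1$, $R\ge0$, and let $\omega$ be a modulus. There is an $f\in\calH^\omega$ such that
\[
\sup_{\bx\in[0,1]^d}|f(\bx)-\phi(\bx)|\ge\tfrac1{1610}\,\omega\big(\delta(F,R)\big)\quad\text{for every }\phi\in\calN(F,R).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $f$ be continuous on $[0,1]^d$ and let $R\ge0$.
\begin{enumerate}[(i)]
\item Some $\phi\in\calN(d+1,R)$ satisfies $|f-\phi|\le12\,\omega_f(\sqrt d\,2^{-R/d})$ on $[0,1]^d$.
\item For each integer $n\ge2$, some $\phi\in\calN(d+11n,R)$ satisfies $|f-\phi|\le30\,\omega_f(\delta(n,R))$ on $[0,1]^d$. If $n=NL$ with $N,L\in\N^+$, the same bound is attained in $\calL(\max\{d,2N+11\},\,6L+R+5,\,R)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:layered}]
Both lower bounds follow from Theorem~\ref{thm:lower}, with $F=NL$ in the layered case. For $2\le n\le F$ we have $\ln F/\ln n\le1+\log_2(F/n)\le(F/n)^2$, and hence
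\begin{equation}\label{eq:compare}
\delta(n,R)\le(F/n)^{4/d}\,\delta(F,R).
\end{equation}

Consider Theorem~\ref{thm:main}. If $F\le d+21$, then $F\le22^d$ and $\sqrt d\,2^{-R/d}\le22^3\delta(F,R)$, so Theorem~\ref{thm:upper}(i) suffices. Otherwise put $n=\fl{(F-d)/11}\ge2$. Then $F\le d+11n+10\le17^dn$, and we apply Theorem~\ref{thm:upper}(ii) and \eqref{eq:compare}.

For Theorem~\ref{thm:layered}, put $N'=\fl{(N-11)/2}\ge2$ and $L'=\fl{(L-R-5)/6}\ge1$. Then $N\le2N'+12\le8N'$ and $L\le2(L-R)\le12L'+20\le32L'$. Theorem~\ref{thm:upper}(ii) with $n=N'L'$ gives a function in $\calL(N,L,R)$, and \eqref{eq:compare} applies with $F=NL\le256n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:Lp}}

We look for well separated grid points on which some sign pattern is not produced by any network. The key is the following bound, in which the weights are unrestricted.

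\begin{proposition}\label{prop:count}
Let $D=F+d+1$, $K\in\N^+$, $T\ge1$, and $X\subseteq[K]^d$. If $|X|\le2^RT$ and $K^d\le2^RT^D$, then
\[
\Big|\Big\{\big(\one[\phi(\bx)>0]\big)_{\bx\in X}:\phi\in\calN(F,R)\Big\}\Big|\le(1+2DT)^{2^{R+1}D^2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=F+d+1$, so that $4\le D\le2F\le F^2$. Put
\[
T=\lceil20D^2\ln D\rceil\le161F^2\ln F,\qquad m=2^RT,\qquad K=\lceil5m^{1/d}\rceil.
\]

\mystep{1}{Choose separated grid points.}
The number of $\bu\in\Z^d$ with $\|\bu\|_2<\sqrt d$ is at most
\[
\sum_{\bu\in\Z^d}e^{d-\|\bu\|_2^2}=\Big(e\sum_{k\in\Z}e^{-k^2}\Big)^d\le5^d.
\]
Since $K^d\ge5^dm$, a greedy choice gives $X\subseteq[K]^d$ with $|X|=m$ and pairwise distances at least $\sqrt d$. The points $\bx/(K-1)$ with $\bx\in X$ lie in $[0,1]^d$. Their pairwise distances are at least $\sqrt d/(5m^{1/d})\ge\rho$, where $\rho=\delta(F,R)/805$.

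\mystep{2}{Find a missing sign pattern.}
We have $K^d\le6^d2^RT\le2^RT^D$, so Proposition~\ref{prop:count} applies. As $\ln D\le0.35D$ for $D\ge4$, we also have $1+2DT\le14D^4+2D+1\le D^6$. The number of patterns on $X$ is therefore at most $\exp(12\cdot2^RD^2\ln D)$. This is less than $2^m$ because $20\ln2>12$. Fix a pattern $\chi:X\to\{0,1\}$ that does not occur.

\mystep{3}{Extend the pattern to a target function.}
Using the extension formula of \citet{M34}, define
\[
f(\by)=\min_{\bx\in X}\Big(\big(\chi(\bx)-\tfrac12\big)\omega(\rho)+\omega\big(\|\by-\tfrac{\bx}{K-1}\|_2\big)\Big).
\]
Monotonicity and subadditivity of $\omega$ give $f\in\calH^\omega$. By Step 1, $f(\bx/(K-1))=(\chi(\bx)-\frac12)\omega(\rho)$ for $\bx\in X$.

Let $\phi\in\calN(F,R)$. The function $\bx\mapsto\phi(\bx/(K-1))$ also belongs to $\calN(F,R)$, so its pattern differs from $\chi$ at some $\bx\in X$. At $\bx/(K-1)$ the error is at least $\omega(\rho)/2\ge\omega(\delta(F,R))/1610$.
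\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Lp}]
It is enough to prove the lower bound for $\calN(F,R)$ in $L^1$. Keep $D=F+d+1$ and now put
\[
T_0=200D^2\ln D,\qquad K=\lceil(2^RT_0)^{1/d}\rceil,\qquad m=K^d,\qquad T=m/2^R\ge T_0.
\]
The ratio $\ln(1+2DT)/T$ decreases in $T$, and $1+2DT_0\le D^8$. By Proposition~\ref{prop:count}, at most $e^{0.08m}$ patterns occur on $[K]^d$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Hence some $\chi:[K]^d\to\{0,1\}$ differs from every occurring pattern in at least $m/4$ places.

On the cube $C_\bbeta=(\bbeta+[0,1]^d)/K$, $\bbeta\in[K]^d$, let
$f(\bx)=(\chi(\bbeta)-\frac12)\,\omega(\operatorname{dist}(\bx,\partial C_\bbeta))$.
Then $f\in\calH^\omega$: within a cube this follows from subadditivity, and for points $\bx,\by$ in different cubes both boundary distances are at most $\|\bx-\by\|_2$.

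Let $\phi\in\calN(F,R)$ and $\bt\in[\frac14,\frac34]^d$. The map $\bbeta\mapsto\phi((\bbeta+\bt)/K)$ lies in $\calN(F,R)$. So $|f-\phi|\ge\frac12\omega(\frac1{4K})$ at $m/4$ or more of the points $(\bbeta+\bt)/K$. Integration over $\bt$ gives $\|f-\phi\|_{L^1}\ge2^{-d-3}\omega(\frac1{4K})$. The claim follows since $K\le3200\sqrt d/\delta(F,R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Call $g:[M]\to\Z$ a \emph{walk} if $|g(m+1)-g(m)|\le1$ for $0\le m<M-1$. The construction has three parts.
\begin{enumerate}
\item Use $d$ Floor neurons to replace $\bx$ by the index of a small cube containing it.
\item Choose the indices so that the quantized values of $f$ lie on a walk.
\item Reproduce the walk by a network and rescale the output.
\end{enumerate}
The third part is supplied by the next proposition.

\begin{proposition}\label{prop:fit}
Let $R\ge0$ and let $g:[M]\to\Z$ be a walk.
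\begin{enumerate}[(i)]
\item If $M=2^R$, some univariate $\psi\in\calN(1,R)$ satisfies $g\le\psi<g+1$ on $[M]$.
\item If $M=2^Rn^2b$ with $n\ge2$ and $b=1+\fl{\log_{12}n}$, some univariate $\psi\in\calN(11n,R)$ equals $g$ on $[M]$. If $n=NL$, so does some $\psi\in\calL(2N+11,\,6L+R+4,\,R)$.
\end{enumerate}
\end{proposition}

Every binary sequence is a walk. Thus Propositions~\ref{prop:count} and~\ref{prop:fit} also show that, for $F\ge2$, the longest interval of integers shattered by $\calN(F,R)$ has length $\asymp2^RF^2\ln F$. This is the sharp form, in terms of neuron counts, of the bit extraction result of \citet{SYZ21}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $M$ from the corresponding part of Proposition~\ref{prop:fit}. We will obtain
\begin{equation}\label{eq:goal}
|f-\phi|\le2\,\omega_f\big(6\sqrt d\,M^{-1/d}\big)\quad\text{on }[0,1]^d.
\end{equation}
This gives (i) directly, and it gives (ii) because $b\ge\log_{12}n\ge\frac25\ln n$.

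\mystep{1}{Index the cubes.}
Let $P=\fl{(M/2)^{1/d}}$. If $P\le1$, then $M^{1/d}<4$ and the constant $\phi=f(\bm0)$ satisfies \eqref{eq:goal}. So assume that $P\ge2$ and that $f$ is not constant. Put
\[
K=P-1\ge\tfrac13(P+1)\ge\tfrac16M^{1/d},\qquad\varepsilon=\omega_f(\sqrt d/K)>0.
\]
One layer of $d$ Floor neurons computes $\bbeta(\bx)=(\fl{Kx_1},\dots,\fl{Kx_d})\in[P]^d$, and $|f(\bx)-f(\bbeta(\bx)/K)|\le\varepsilon$. The linear map
\[
\iota(\bbeta)=\beta_1+2\sum_{j=2}^d\beta_jP^{j-1}
\]
embeds $[P]^d$ in $[2P^d]\subseteq[M]$. Each row of the grid in the first coordinate direction is sent to $P$ consecutive integers, and successive rows are separated by $P$ unused integers.

\mystep{2}{Form a walk.}
Set $\xi(\iota(\bbeta))=f(\bbeta/K)$. Extend $\xi$ to $[M]$ linearly across the gaps and as a constant after the last row. Within a row, consecutive values differ by at most $\varepsilon$. Across a gap, the total change is at most $\omega_f(\sqrt d)\le K\varepsilon$ and is spread over $P+1$ steps. Hence all increments of $\xi$ have size at most $\varepsilon$, and $g=\fl{\xi/\varepsilon}$ is a walk.

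\mystep{3}{Assemble the network.}
Let $\psi$ be given by Proposition~\ref{prop:fit}, and put $\phi(\bx)=\varepsilon\,\psi(\iota(\bbeta(\bx)))$. Both $\psi$ and $\xi/\varepsilon$ lie in $[g,g+1)$ on $[M]$. Therefore $|f-\phi|\le2\varepsilon$, which implies \eqref{eq:goal}. The network for $\phi$ is the network for $\psi$ preceded by one layer of $d$ Floor neurons, so it has the stated size.
\end{proof}

\section{Proof of Proposition~\ref{prop:count}}\label{sec:count}

A Floor neuron can output infinitely many different vectors on a finite set, so we cannot count its outputs. We count instead the linear spaces from which later neurons take their inputs.

We use the classical bound for hyperplane arrangements; see, e.g., \citet{AB99}. If $l_1,\dots,l_q$ are affine functions on a real vector space of dimension at most $D$, then the number of vectors $(\one[l_j(\bt)>0])_{j}$, as $\bt$ varies, is at most
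\begin{equation}\label{eq:arr}
\sum_{i=0}^D\binom qi\le(1+q)^D.
\end{equation}
Negating the $l_j$ gives the same bound with $\ge$ in place of $>$.

For a finite set $Y$ and a linear space $V\subseteq\R^Y$, define
\[
\nu(V)=\big|\big\{V+\R\fl v:v\in V\big\}\big|,
\]
where Floor acts on each entry. The first lemma bounds $\nu(V)$ by a lattice point count.

\begin{lemma}\label{lem:one}
Let $Y$ be finite and nonempty, let $\bp:Y\to\Z^\ell$, and let $V=\{a\circ\bp: a\text{ is real affine}\}$. For every integer $D\ge\ell+1$,
\[
\nu(V)\le\big|\conv\bp(Y)\cap D^{-1}\Z^\ell\big|\cdot\big(1+2D|Y|\big)^D.
\]
\end{lemma}

\begin{proof}
Let $k$ be the dimension of the affine hull of $\bp(Y)$. Choose $\bp_0,\dots,\bp_k\in\bp(Y)$ spanning a simplex of the largest $k$-dimensional volume. Let $\mu_0(y),\dots,\mu_k(y)$ be the barycentric coordinates of $\bp(y)$ in this simplex. Replacing $\bp_j$ by $\bp(y)$ multiplies the volume by $|\mu_j(y)|$, so $|\mu_j(y)|\le1$. For $k=0$ this holds because $\mu_0=1$.

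For $\bt\in\R^{k+1}$ put $v_\bt=\sum_jt_j\mu_j$. If $a$ is affine, then $a\circ\bp=v_\bt$ with $t_j=a(\bp_j)$. Hence $V=\{v_\bt:\bt\in\R^{k+1}\}$. Consider the group
\[
\Gamma=\big\{(a(\bp_0),\dots,a(\bp_k)):a\text{ is affine with integer coefficients}\big\}\subseteq\Z^{k+1}.
\]
For $\bm\gamma\in\Gamma$, the function $v_{\bm\gamma}\in V$ is integer-valued on all of $Y$, so $\fl{v_{\bt+\bm\gamma}}=\fl{v_\bt}+v_{\bm\gamma}$. Therefore the space $V+\R\fl{v_\bt}$ depends only on $\bt$ modulo $\Gamma$.

Next we bound the index $I$ of $\Gamma$ in $\Z^{k+1}$ by
\begin{equation}\label{eq:index}
I\le\big|\conv\bp(Y)\cap D^{-1}\Z^\ell\big|.
\end{equation}
If $k=0$, then $I=1$ and this is clear. Otherwise let $\bB$ be the $\ell\times k$ matrix with columns $\bp_j-\bp_0$, which has rank $k$. The unimodular map $\bt\mapsto(t_0,t_1-t_0,\dots,t_k-t_0)$ sends $\Gamma$ onto $\Z\times\bB^{\mathsf T}\Z^\ell$. Thus
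\[
I=\big[\Z^k:\bB^{\mathsf T}\Z^\ell\big]=\big[\bB\R^k\cap\Z^\ell:\bB\Z^k\big]=\big|\bB[0,1)^k\cap\Z^\ell\big|.
\]
The middle equality holds because, by the Smith normal form, both indices equal the product of the invariant factors of $\bB$. For each $\bu\in\bB[0,1)^k\cap\Z^\ell$, the point $\bp_0+\bu/D$ belongs to $D^{-1}\Z^\ell$. It also belongs to the simplex, since $k\le D$. This proves \eqref{eq:index}.

Finally, fix $I$ representatives of $\Z^{k+1}/\Gamma$. Every $\bt\in\R^{k+1}$ is congruent modulo $\Gamma$ to $\bm c+\bm\theta$, where $\bm c$ is a representative and $\bm\theta\in[0,1)^{k+1}$. For a fixed $\bm c$,
\[
|v_{\bm c+\bm\theta}(y)-v_{\bm c}(y)|<k+1\le D\quad\text{for all }y\in Y.
\]
So $\fl{v_{\bm c+\bm\theta}(y)}$ is determined by comparing $v_{\bm c+\bm\theta}(y)$ with at most $2D$ integers that do not depend on $\bm\theta$. In total these are at most $2D|Y|$ affine inequalities in $\bm\theta$. By \eqref{eq:arr}, each $\bm c$ gives at most $(1+2D|Y|)^D$ vectors $\fl{v_{\bm c+\bm\theta}}$. Together with \eqref{eq:index}, this proves the lemma.
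\end{proof}

The finer lattice is needed in \eqref{eq:index}. The tetrahedra of \citet{R57} contain only four integer points and have arbitrarily large index $I$.

We now apply this to a network. Consider its first $k$ neurons, and suppose that $j$ of them are Floor neurons and $r=k-j$ are ReLU neurons. If $z_1(\bx),\dots,z_j(\bx)$ are the Floor outputs, define the \emph{lift}
\[
\bp(\bx)=\big(\bx,z_1(\bx),\dots,z_j(\bx)\big)\in\Z^{d+j},\qquad\bx\in X\subseteq[K]^d.
\]
For $\bs\in\{0,1\}^r$, let the \emph{region} $X_\bs$ consist of the $\bx\in X$ at which, for every $i\le r$, the input of the $i$-th ReLU neuron is positive exactly when $s_i=1$. One lifted region may have a large convex hull. The second lemma shows that the hulls are small on average.

\begin{lemma}\label{lem:total}
For every $D\in\N^+$,
\[
\sum_{\bs\in\{0,1\}^r}\big|\conv\bp(X_\bs)\cap D^{-1}\Z^{d+j}\big|\le D^{d+j}K^d.
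\]
Moreover, on each $X_\bs$, the outputs of the first $k$ neurons are affine functions of $\bp(\bx)$.
\end{lemma}

\begin{proof}
For $(\bx,\bz)\in\R^d\times\R^j$, run the first $k$ neurons on $\bx$, but overwrite the output of the $i$-th Floor neuron by the real number $z_i$. Call this the relaxed run. In it, the input of the $i$-th Floor neuron is a function $b_i$ of $(\bx,z_1,\dots,z_{i-1})$. Let
\[
Q=\big\{(\bx,\bz):\ \bx\in[0,K)^d,\ \ b_i-1<z_i\le b_i\text{ for }i=1,\dots,j\big\}.
\]
A half-open interval of length one contains exactly $D$ points of $D^{-1}\Z$. Choosing $\bx,z_1,\dots,z_j$ in this order, we find
\begin{equation}\label{eq:Q}
|Q\cap D^{-1}\Z^{d+j}|=(DK)^dD^j.
\end{equation}
Partition $Q$ into sets $Q_\bs$ according to which ReLU inputs are positive in the relaxed run. At the point $\bp(\bx)$ the relaxed run is the true run, so $\bp(X_\bs)\subseteq Q_\bs$.

We claim that each $Q_\bs$ is convex. Modify the relaxed run by replacing the $i$-th ReLU with multiplication by $s_i$. In this linear run, the input and output of every neuron are affine in $(\bx,\bz)$. If the ReLU inputs follow the pattern $\bs$ in either of the two runs, then induction along the neurons shows that the two runs coincide. Hence $Q_\bs$ is also obtained by imposing the pattern $\bs$ and the conditions defining $Q$ on the linear run. These are affine inequalities, strict or weak, which proves the claim. The agreement of the two runs also proves the last assertion of the lemma.

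It follows that $\conv\bp(X_\bs)\subseteq Q_\bs$. The sets $Q_\bs$ are disjoint, so \eqref{eq:Q} gives the bound.
\end{proof}

The two lemmas allow us to count networks one neuron at a time.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Put $A=(1+2DT)^{2^{R+1}D}$. After adding unused neurons, each network has exactly $F$ Floor neurons and $R$ ReLU neurons. The two types can be ordered in at most $2^{F+R}\le A$ ways. Fix one order. Append one more ReLU neuron whose input is $\phi$.

\mystep{1}{Define the states.}
The \emph{state} of a network after $k$ neurons is the family $(X_\bs,V_\bs)_{\bs\in\{0,1\}^r}$, where
\[
V_\bs=\big\{(a\circ\bp)|_{X_\bs}:a\text{ is real affine}\big\}\subseteq\R^{X_\bs}.
\]
The state records the regions and these spaces, but not the lift itself. We have $\dim V_\bs\le D$. All networks have the same state for $k=0$, and the last state determines the pattern $(\one[\phi(\bx)>0])_{\bx\in X}$.

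By Lemma~\ref{lem:total}, the input of the next neuron restricts on $X_\bs$ to some $v_\bs\in V_\bs$. A Floor neuron keeps $X_\bs$ and replaces $V_\bs$ by $V_\bs+\R\fl{v_\bs}$. A ReLU neuron splits $X_\bs$ according to $\one[v_\bs>0]$ and restricts $V_\bs$ to the two parts. It remains to bound the number of successors of each attainable state.

\mystep{2}{Count successors at a Floor neuron.}
There are at most $\prod_\bs\nu(V_\bs)$ successors, where an empty region contributes the factor $1$. This product depends only on the state, so we may estimate it with the lift $\bp$ of any one network that attains the state. Let $G_\bs=|\conv\bp(X_\bs)\cap D^{-1}\Z^{d+j}|$. By Lemma~\ref{lem:total} and the hypotheses,
\[
\sum_\bs G_\bs\le2^R(DT)^D,\qquad\sum_\bs|X_\bs|\le2^RT.
\]
Add empty regions until there are $2^R$ regions. Lemma~\ref{lem:one} and the inequality between arithmetic and geometric means give
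\[
\prod_\bs\nu(V_\bs)\le\prod_\bs(1+G_\bs)\big(1+2D|X_\bs|\big)^D
\le\big(1+(DT)^D\big)^{2^R}(1+2DT)^{2^RD}\le A.
\]

\mystep{3}{Count successors at the ReLU neurons.}
Suppose that $r\in\{0,\dots,R\}$ ReLU neurons have been processed and that the next neuron is a ReLU neuron. By \eqref{eq:arr} and the same inequality of means, the number of successors is at most
\[
\prod_{\bs\in\{0,1\}^r}(1+|X_\bs|)^D\le(1+2^{R-r}T)^{2^rD}\le\big(2^{R-r}(1+T)\big)^{2^rD}.
\]
Both $\sum_{r=0}^R2^r$ and $\sum_{r=0}^R(R-r)2^r$ are at most $2^{R+1}$. The product of these bounds over all $r$ is therefore at most $(2+2T)^{2^{R+1}D}\le A$.

\smallskip
We have one factor $A$ for the order of the neurons, one for each Floor neuron, and one for all ReLU neurons together. The number of patterns is thus at most $A^{F+2}\le A^D$, as claimed.
\end{proof}

\section{Proof of Proposition~\ref{prop:fit}}\label{sec:fit}

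The table length $2^Rn^2b$ is built in three stages. The ReLU neurons and $n-1$ Floor neurons create $2^Rn$ addresses. Another $\calO(n)$ Floor neurons store $n$ numbers at each address. Each of these numbers then describes $b$ consecutive values of the walk.

We will use the fact that any function $H:[q]\to\Q$ is computed by $q-1$ Floor neurons:
\begin{equation}\label{eq:table}
H(i)=H(0)+\sum_{k=1}^{q-1}\big(H(k)-H(k-1)\big)\Big\lfloor\frac{i+q-k}q\Big\rfloor,\qquad i\in[q].
\end{equation}

Write an address $\zeta\in[2^Rn]$ as $\zeta=sn+i$ with $s\in[2^R]$ and $i\in[n]$. Given parameters $\tau_0,\dots,\tau_{n-1}$ and $\kappa_1,\dots,\kappa_R$, define $y(\zeta)=y_R$ by $y_0=s+\tau_i$ and
\begin{equation}\label{eq:fold}
y_r=(1+\kappa_r)\,\sigma\big(y_{r-1}-2^{R-r}\big)-\big(y_{r-1}-2^{R-r}\big),\qquad r=1,\dots,R.
\end{equation}
Each step uses one ReLU neuron. The first lemma shows that a single multiplier of $y$ can store a value for every address.

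\begin{lemma}\label{lem:address}
For all $n,q_0\in\N^+$ and $R\ge0$, there are rational $\tau_i$ and $\kappa_r$ with the following property. For every positive integer $q\le q_0$ and every $u:[2^Rn]\to[q]$, some $w\in\Q$ satisfies
\begin{equation}\label{eq:store}
u(\zeta)<q\,\{w\,y(\zeta)\}<u(\zeta)+1\quad\text{for all }\zeta\in[2^Rn].
\end{equation}
\end{lemma}

\begin{proof}
First let all $\tau_i=\frac12$ and all $\kappa_r=1$. Then $y_r=|y_{r-1}-2^{R-r}|$, and by induction $y_r\in\frac12+[2^{R-r}]$. In particular, no ReLU input vanishes, and $y_R=\frac12$. Let $S(s)$ be the set of $r$ for which the $r$-th ReLU input is positive. Given $S(s)$, we can run the recursion backward from $y_R=\frac12$ and recover $s$. So the sets $S(s)$ are distinct.

For all parameters in an open neighborhood of this choice, the signs of the ReLU inputs stay the same. Step $r$ has slope $\kappa_r$ if $r\in S(s)$ and slope $-1$ otherwise. Hence, on this neighborhood,
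\[
y(sn+i)=\pm\,\tau_i\prod_{r\in S(s)}\kappa_r+P_s(\kappa_1,\dots,\kappa_R),
\]
where $P_s$ is a polynomial with integer coefficients. The displayed monomial occurs for no other address, so these $2^Rn$ polynomials are linearly independent over $\Q$. Choose algebraically independent parameters in the neighborhood, which is possible because such tuples are dense. Then the numbers $y(\zeta)$ are linearly independent over $\Q$.

By Kronecker's theorem, the vectors $(\{w\,y(\zeta)\})_\zeta$ with $w\in\R$ are dense in the unit cube; a proof is given in \citet[Lemma~2]{Y21}. So \eqref{eq:store} has a real solution $w$ for each pair $(q,u)$. There are finitely many pairs. Since $y$ is continuous in the parameters and no $w\,y(\zeta)$ is an integer, the conditions \eqref{eq:store} are open in the $\tau_i$, the $\kappa_r$, and the multipliers jointly. We may therefore move all of these numbers to nearby rationals.
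\end{proof}

If \eqref{eq:store} holds, then, with $y=y(\zeta)$, $u=u(\zeta)$, and any $a\in[q]$,
\begin{align}
u&=\fl{qwy}-q\fl{wy},\label{eq:read}\\
\one[u\le a]&=\fl{wy}-\big\lfloor wy-\tfrac{a+1}q\big\rfloor,\label{eq:le}\\
\one[u=a]&=\big\lfloor wy-\tfrac aq\big\rfloor-\big\lfloor wy-\tfrac{a+1}q\big\rfloor.\label{eq:eq}
\end{align}
By \eqref{eq:read}, we could read $n$ stored numbers at each address. Choosing one of them is the step for which \citet{SYZ21} use ReLU. The second lemma avoids ReLU by storing the numbers in sorted order.

\begin{lemma}\label{lem:lookup}
Let $y$ be given by Lemma~\ref{lem:address} with $q_0\ge n+1$, and let $A:[2^Rn]\times[n]\to[n]$. There is a function $\pi(\zeta,a)$ such that $\pi$ is computed from $(y(\zeta),a)$, and $A(\zeta,a)$ is computed from $(y(\zeta),\pi)$, each by one hidden layer of $2(n-1)$ Floor neurons with rational weights.
\end{lemma}

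\begin{proof}
For each $\zeta$, list the elements of $[n]$ as $u_0(\zeta),\dots,u_{n-1}(\zeta)$ so that $A(\zeta,\cdot)$ is nondecreasing along the list. The position of $a$ in the list is
\[
\pi(\zeta,a)=\sum_{k=1}^{n-1}k\,\one[u_k(\zeta)=a].
\]
Let $v_k(\zeta)=|\{a'\in[n]:A(\zeta,a')<k\}|\in[n+1]$. The elements with value less than $k$ occupy the first $v_k(\zeta)$ positions. Thus $A(\zeta,a)\ge k$ if and only if $v_k(\zeta)\le\pi(\zeta,a)$, and
\[
A(\zeta,a)=\sum_{k=1}^{n-1}\one[v_k(\zeta)\le\pi(\zeta,a)].
\]
Store each $u_k$ and each $v_k$ by \eqref{eq:store} with $q=n+1$. Then apply \eqref{eq:eq} to the first sum and \eqref{eq:le} to the second.
\end{proof}

It remains to express a walk through such tables.

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Note that $g-\min g$ takes values in $[M]$. For (i), use Lemma~\ref{lem:address} with $n=1$, $q=q_0=M$, and $u=g-\min g$. The function $\psi=\min g+M(wy-\fl{wy})$ lies in $\calN(1,R)$ and satisfies $g<\psi<g+1$ on $[M]$. We turn to (ii).

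\mystep{1}{Decompose the walk.}
Write $m\in[M]$ as $m=(\zeta n+a)b+t$ with $\zeta\in[2^Rn]$, $a\in[n]$, and $t\in[b]$. Define
\[
g_0(\zeta)=g(\zeta nb)-nb,\qquad A_1(\zeta,a)=\Big\lfloor\frac{g((\zeta n+a)b)-g_0(\zeta)}{2b}\Big\rfloor.
\]
Since $g$ is a walk, the numerator lies between $b$ and $(2n-1)b$. Hence $A_1(\zeta,a)\in[n]$. For fixed $(\zeta,a)$, the remainder
\[
t\mapsto g\big((\zeta n+a)b+t\big)-g_0(\zeta)-2bA_1(\zeta,a)
\]
is a walk on $[b]$ that starts in $[2b]$. There are $J=2b\,3^{b-1}$ such walks. From $b\le2^{b-1}$ we get $bJ\le2\cdot12^{b-1}\le2n$. This gives $J\le n$ if $b\ge2$, while $J=2\le n$ if $b=1$.

Number these walks by $[J]$, and let $A_2(\zeta,a)\in[J]\subseteq[n]$ be the number of the remainder. Define $H:[bJ]\to\Z$ by letting $H(bj+t)$ be the value of the $j$-th walk at $t$. Then
\begin{equation}\label{eq:decomp}
g(m)=g_0(\zeta)+2bA_1(\zeta,a)+H\big(bA_2(\zeta,a)+t\big).
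\end{equation}

\mystep{2}{Compute the terms.}
Apply Lemma~\ref{lem:address} with $q_0=M\ge n+1$, and compute the following ten quantities in order.
\begin{enumerate}[(a)]
\item The numbers $\fl{m/b}$, $\zeta=\fl{m/(nb)}$, and $s=\fl{m/(n^2b)}$, with one Floor neuron each. The digits $t$, $a$, and $i=\zeta-sn$ are affine in these numbers and $m$.
\item The number $y$. We form $y_0=s+\tau_i$ by \eqref{eq:table} with $n-1$ Floor neurons, and then update it $R$ times by \eqref{eq:fold}.
\item The number $g_0(\zeta)$, with two Floor neurons, by \eqref{eq:read} with $q=M$ and $u=g_0-\min g_0$.
\item The numbers $\pi_1,A_1,\pi_2,A_2$ from Lemma~\ref{lem:lookup}, with $2(n-1)$ Floor neurons each.
\item The number $H(bA_2+t)$, by \eqref{eq:table} with at most $2n-1$ Floor neurons.
\end{enumerate}
This uses $R$ ReLU neurons and at most $11n-5$ Floor neurons. By \eqref{eq:decomp}, $g(m)$ is an affine function of the results. This proves the first claim of (ii).

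\mystep{3}{Arrange the computation in layers.}
Let $n=NL$. Keep eleven registers, one for $m$ and one for each quantity of Step 2. The latter ten start at zero. All weights are rational and $m$ ranges over a finite set of integers. So at each stage the possible values $v$ of a register have a common denominator $\Delta$, and one Floor neuron copies the register exactly through $v=\fl{\Delta v}/\Delta$.

Each layer consists of eleven copying neurons and at most $2N$ working neurons. Apart from the updates \eqref{eq:fold}, each quantity in Step 2 is an affine function of earlier registers plus a linear combination of Floors of affine functions of earlier registers. A layer evaluates up to $2N$ of these Floors and adds the corresponding terms to the register being filled. An update \eqref{eq:fold} takes one layer with a single working ReLU neuron. In both cases, the new values of all registers are affine in the outputs of the layer, so no skip connection is needed.

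The four quantities in (a) and (c) take one layer each. The other six involve at most $2NL$ Floor neurons each, so they take at most $L$ layers each. The updates take $R$ layers. The width is therefore at most $2N+11$ and the depth is at most $6L+R+4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the approximation power of Floor-ReLU networks in terms of the number of neurons of each type. With $F\ge d+1$ Floor neurons and $R$ ReLU neurons, the optimal uniform error for the modulus of continuity $\omega$ is $\omega(\sqrt d\,(2^RF^2\ln F)^{-1/d})$ up to absolute constants, and no choice of connections or real weights improves on it. Layered networks attain this order with $F=NL$ when $R\le L/2$. Hence ReLU cannot be removed from the theorem of \citet{SYZ21}: Floor alone gains at most a logarithmic factor over ReLU alone in width and depth, while each ReLU neuron added to a Floor network doubles the number of cubes that it can resolve. The corresponding law for functions of smoothness greater than one is not settled here.

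\end{document}
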